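# Safety of Constrained XML Schemas for Optimal Probabilistic Generation Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an XML schema with integrity constraints and a corpus, the algorithm of Abiteboul, Amsterdamer, Deutch, Milo and Senellart computes a maximum-likelihood *continuation-test generator*. This generator may run forever. Call a schema *safe* if the generator learned from every corpus terminates almost surely. Those authors asked for a characterization of safety and for a translation of schemas into safe ones. We show that safety is undecidable, already for flat binary schemas with one key and five inclusion constraints. It is even impossible to distinguish safe schemas from those whose termination probability can be made arbitrarily small, with or without additive smoothing. For flat binary schemas the threshold is sharp: safety is decidable when the constraints compare the cardinalities of at most two labels, and undecidable for three. We also show that their example of non-termination is not equivalent to any safe binary schema. Finally, for recursive schemas generated breadth-first, almost-sure termination of the unsmoothed generator is undecidable even when the corpus is given.

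## 1 Introduction

We study whether a generator learned from XML documents can be guaranteed to terminate. The setting is that of Abiteboul et al. [2]. A generator follows the automata of a schema and makes random choices. A *continuation test* removes every choice after which the key, inclusion and domain constraints can no longer be met. For binary schemas, the likelihood of a corpus is maximized by relative frequencies, counted only at steps where both alternatives pass the test.

Without constraints, the learned generator always terminates with probability 1 [2, Theorem 3]. With constraints it may not [2, Theorem 5]. Section 5.1 of [2] leaves two problems open: to characterize the constraints on a schema that guarantee termination, and to translate schemas into safe ones. One could hope for an effective characterization, since satisfiability of these schemas is in NP [8, 13] and the learning rule only counts transitions. We show how far the termination guarantee can be extended.

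*Deciding safety.* A schema is *flat* if its documents consist of a root and leaves. We prove that safety of flat binary schemas is undecidable for a fixed set of six constraints (Theorem 1). The safe schemas are not even recursively enumerable, so every sound and effectively checkable termination criterion misses some of them. The proof does not depend on zero probabilities: the same schemas work if any constant is added to all counts. Nor does it depend on the order of generation, since breadth-first and depth-first generation coincide on flat documents.

The source of undecidability is the learning rule. By recording whether a step was forced, the learner performs tests along a document that the schema itself cannot enforce. We arrange that only a document describing a halting computation can push the learned probabilities past a critical value.

*A matching decidable case.* Keys and inclusions together compare the numbers of occurrences of labels. For flat binary schemas, safety is decidable if at most two labels take part in such comparisons, whatever the other constraints are (Theorem 2). A variant of our reduction uses three.

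*Translation.* Bounding the document size, as suggested in [2], ensures termination but changes the set of documents. Some change is unavoidable: the example of [2], which has one key and one inclusion, has no equivalent safe binary schema (Theorem 3).

*A given corpus.* One might instead check each generator after learning it. For recursive schemas, with the breadth-first order and unsmoothed probabilities of [2], this is undecidable too (Theorem 4).

*Outline.* Section 2 gives definitions. Sections 3 to 6 prove the four theorems in order. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Schemas and Constraints

We follow [2]. Labels are either *inner* or *leaf* labels. A *schema* $S$ has a root label and, for each inner label, a deterministic finite automaton for the allowed sequences of children. Each sequence ends with a marker, which we write $\dashv$. The schema is *binary* if each state has at most two outgoing transitions.

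A schema also has constraints on the values of leaves:

- A *key* $\mathrm{uniq}(\mathsf a)$ requires the $\mathsf a$-leaves to have distinct values.
- An *inclusion* $\mathsf a\subseteq\mathsf b$ requires each value of an $\mathsf a$-leaf to occur at a $\mathsf b$-leaf.
- A *domain constraint* restricts the values of $\mathsf a$ to a nonempty set $\mathrm{dom}(\mathsf a)$ of known cardinality. The default domain is infinite.

As in [2], labels related by an inclusion have the same domain.

A *document* is a finite labeled tree without values (a *skeleton* in [2]). It is *valid* if the automata accept it and some assignment of values satisfies the constraints. Two schemas are *equivalent* if they have the same valid documents. We identify a flat document with its word of leaves.

Let $\#\mathsf a$ be the number of $\mathsf a$-leaves, and let $\preceq$ be the reflexive and transitive closure of the inclusions. The following reduction to counting is standard [8, 13].

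**Lemma 1** *A document accepted by the automata is valid if and only if, for all $\mathsf a\preceq\mathsf b$:*

1. *$\#\mathsf a>0$ implies $\#\mathsf b>0$;*
2. *if $\mathsf a$ has a key, then $\#\mathsf a\le\#\mathsf b$ and $\#\mathsf a\le|\mathrm{dom}(\mathsf a)|$.*

*Proof* Necessity is clear. For sufficiency, enumerate each domain. For each label $\mathsf b$ that occurs, let $n_{\mathsf b}$ be the maximum of 1 and of all $\#\mathsf a$ such that $\mathsf a\preceq\mathsf b$ and $\mathsf a$ has a key. Then $n_{\mathsf b}\le\min(\#\mathsf b,|\mathrm{dom}(\mathsf b)|)$. Give the $\mathsf b$-leaves exactly the first $n_{\mathsf b}$ values of their domain. All constraints hold. □

If $\mathsf a\preceq\mathsf b$, $\mathsf a\ne\mathsf b$ and $\mathsf a$ has a key, we call both $\mathsf a$ and $\mathsf b$ *compared labels*.

### 2.2 Generators and Safety

From now on schemas are binary. Documents are generated breadth-first, from left to right, one transition at a time. A transition is *live* at a given step if some valid document can be completed after taking it. The step is *free* if two transitions are live, and *forced* otherwise.

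A parameter vector $\theta$ gives a probability distribution on the transitions of each state that has two. The *continuation-test generator* $G_\theta$ uses this distribution at free steps and takes the only live transition at forced steps. Its termination probability is $\mathrm{term}(G_\theta)$.

A *corpus* $D$ is a nonempty finite bag of valid documents. Let $f_d(t)$ be the number of free steps of $d$ that take transition $t$, and let $F=\sum_{d\in D}f_d$, with multiplicities. For a constant $\alpha\ge0$ and the two transitions $t,t'$ of a state, put

$$\theta(t)=\frac{F(t)+\alpha}{F(t)+F(t')+2\alpha},\tag{1}$$

with $\theta(t)=1/2$ if the denominator vanishes. Denote the resulting generator by $G(S,D,\alpha)$. Then $G(S,D)=G(S,D,0)$ is the optimal generator returned by Algorithm 2 of [2]. Taking $\alpha>0$ is *additive smoothing*, and makes all parameters positive.

**Definition 1** A schema $S$ is *safe* if $\mathrm{term}(G(S,D))=1$ for every corpus $D$.

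### 2.3 Random Walks

We use the following standard facts [10]. Let $Z_j$ be a sum of $j$ independent, identically distributed, integrable steps of mean $\mu$. Then $Z_j/j\to\mu$ almost surely. If $\mu=0$ and the steps are not almost surely zero, then $\liminf Z_j=-\infty$ almost surely. In particular, if $\mu\le0$, then almost surely $Z_j\le0$ infinitely often.

The *drift* of a finite irreducible Markov chain with weighted transitions is the stationary mean weight of a step. The average weight along a run converges almost surely to the drift. The accumulated weights at successive returns to a fixed state form a random walk whose mean step has the sign of the drift.

## 3 Undecidability of Safety

We use either of two fixed constraint sets:

$$C_1=\{\mathrm{uniq}(\mathsf a),\ \mathsf a\subseteq\mathsf b_1,\ \mathsf a\subseteq\mathsf b_2,\ \mathsf a\subseteq\mathsf b_3,\ \mathsf x\subseteq\mathsf X,\ \mathsf y\subseteq\mathsf Y\},$$

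$$C_2=\{\mathrm{uniq}(\mathsf a),\ \mathrm{uniq}(\mathsf b),\ \mathrm{uniq}(\mathsf c),\ \mathsf a\subseteq\mathsf b,\ \mathsf b\subseteq\mathsf c,\ \mathsf c\subseteq\mathsf a,\ \mathsf x\subseteq\mathsf X,\ \mathsf y\subseteq\mathsf Y\}.$$

The first has a single key and acyclic inclusions. The second has three compared labels.

**Theorem 1** *Let $C$ be $C_1$ or $C_2$. From a two-counter machine $M$ one can compute a flat binary schema $S_M$ with constraints $C$ such that, for every $\alpha\ge0$:*

1. *if $M$ does not halt, then $\mathrm{term}(G(S_M,D,\alpha))=1$ for every corpus $D$;*
2. *if $M$ halts, then for every $\varepsilon>0$ some corpus $D$ with two distinct documents has $\mathrm{term}(G(S_M,D,\alpha))<\varepsilon$.*

The schema has two kinds of documents, which share some automaton states. Documents of one kind describe attempted computations of $M$. Documents of the other describe a walk on the integers that may stop only at a nonpositive position. We will show that the learned drift of this walk can be positive only if the corpus contains a correct halting computation.

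### 3.1 Machines as Paths in the Plane

We present $M$ as a directed graph on $\{0,\dots,n-1\}$, with at least one edge and no self-loops. Each edge carries an update in $\{-1,0,1\}^2$. Each vertex has a *guard*, one of $\mathbb N^2$, $\{0\}\times\mathbb N$ and $\mathbb N\times\{0\}$. Vertices 0 and 1 have guard $\mathbb N^2$.

A configuration is a pair $(i,c)$ with $c$ in the guard of $i$. A step follows an edge, adds its update, and must arrive at a configuration. The machine *halts* if $(1,\mathbf0)$ is reachable from $(0,\mathbf0)$. This problem is complete for the recursively enumerable sets [17]: a zero test is a visit to a guarded vertex, and a machine can empty its counters before halting.

Fix an odd prime $P\ge n$ and encode $(i,c)$ by the point $(i,i^2)+Pc$. Let $\Lambda\subseteq\mathbb Z^2$ be the set of codes of configurations, and let $E=\mathbb Z^2\setminus\Lambda$. The initial configuration has code $\mathbf 0$ and the final one has code $z^*=(1,1)$. For each edge $i\to j$ with update $u$, put the vector $(j-i,\,j^2-i^2)+Pu$ in a set $V$.

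**Lemma 2** *The machine halts if and only if some path from $\mathbf0$ to $z^*$ with steps in $V$ stays in $\Lambda$. Moreover, for all $z\in\mathbb Z^2$ and $v\in V$, at least one of $z$, $z+v$, $z+2v$ lies in $E$.*

*Proof* A computation clearly gives such a path. Conversely, let $v$ come from an edge $i\to j$ with update $u$. Suppose that $z$ and $z+v$ encode $(k,c)$ and $(l,c')$. Modulo $P$ we have $l-k\equiv j-i\not\equiv0$ and $l^2-k^2\equiv j^2-i^2$. Hence $l+k\equiv j+i$, which gives $k=i$, $l=j$ and $c'=c+u$. So every step within $\Lambda$ is a step of $M$.

If $z$, $z+v$ and $z+2v$ were all in $\Lambda$, the vertex encoded by $z+v$ would be both $j$ and $i$. This is impossible, as there are no self-loops. □

Within a residue class modulo $P$, membership in $E$ depends only on the signs of the two coordinates of $c$. We can therefore write $E$ effectively as a finite union of *pieces* $b+\mathbb Nu_1+\mathbb Nu_2$, where $u_1\in\{\mathbf0,(\pm P,0)\}$ and $u_2\in\{\mathbf0,(0,\pm P)\}$.

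### 3.2 The Schema

For $v=(v_1,v_2)\in\mathbb Z^2$ and $k=|v_1|+|v_2|$, define the word

$$\langle v\rangle=\mathsf a^k\,\mathsf b_1^{k+v_1}\mathsf b_2^{k+v_2}\mathsf b_3^{k-v_1-v_2}\ \text{ for }C_1,\qquad \langle v\rangle=\mathsf a^{k+v_1}\mathsf b^{k+v_2}\mathsf c^k\ \text{ for }C_2.$$

In both cases, a concatenation of such words meets the cardinality conditions of Lemma 1 exactly when the vectors sum to $\mathbf0$.

We describe automata by rules. The rule $p\to w\,p'\mid w'p''$ gives state $p$ two transitions, labeled by unconstrained *selector* leaves $\mathsf 0$ and $\mathsf 1$. They lead to chains of single-transition states that spell $w$ and $w'$ and end in $p'$ and $p''$. A choice among more alternatives is a binary tree of such choices. This always yields a deterministic binary automaton.

Let $e=(1,0)$. The root automaton of $S_M$ has initial state $s$ and the following rules:

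$$\begin{aligned}
s&\to q\mid \mathsf y\,r & q&\to \mathit{stay}\mid \mathit{exit}\\
\mathit{stay}&\to \mathsf x\,m\mid \mathsf y\langle-e\rangle\,q\qquad & \mathit{exit}&\to \mathsf x\,t\mid \mathsf y\langle e\rangle\,h\\
m&\to\langle v\rangle\,q\quad(v\in V) & t&\to \mathit{err}\mid\langle-z^*\rangle\,r\\
r&\to r_0\mid r_1 & h&\to s\mid \mathit{stop}\\
r_0&\to\mathsf x\mathsf X{\dashv}\mid\mathsf y\,h & \mathit{stop}&\to\langle e\rangle\,\mathit{stop}\mid\mathsf Y{\dashv}\\
r_1&\to\mathsf x\mathsf X{\dashv}\mid\mathsf y\langle-e\rangle\,h
\end{aligned}$$

From $\mathit{err}$, the automaton selects a piece of $E$ and reads a word of $\langle-b\rangle\langle-u_1\rangle^*\langle-u_2\rangle^*\,\mathsf X{\dashv}$, again using selectors. A loop is omitted if its vector is zero. If the vectors read so far sum to $z$, there are only finitely many valid completions from $\mathit{err}$, and one exists exactly when $z\in E$.

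We name the transitions into $\mathit{stay}$, $\mathit{exit}$, $r_0$, $r_1$ and $\mathit{stop}$ after their targets. The two transitions of $s$ are $s_q$ and $s_r$.

An accepted word contains at least one of $\mathsf x,\mathsf y$ and exactly one of $\mathsf X,\mathsf Y$. A valid word therefore contains just one of the labels $\mathsf x$ and $\mathsf y$. This gives the two kinds of documents.

*Walk documents* contain $\mathsf y$. Such a document consists of one or more *rounds*, each leading from $s$ to $h$, followed by the loop at $\mathit{stop}$. The vectors of a round sum to a multiple of $e$, whose coefficient is the *weight* of the round. A round through $q$ with $k$ stays has weight $1-k$. A round through $r_0$ has weight $0$, and one through $r_1$ has weight $-1$. The final loop can make the document valid exactly when the total weight is at most 0, and then in only one way.

*Machine documents* contain $\mathsf x$. Such a document takes $s_q$, stays $j$ times, and exits. After each stay it chooses a vector of $V$, and so describes a path $\mathbf0=z_0,z_1,\dots,z_j$. It ends either through $\mathit{err}$, with $z_j\in E$, or through $r$, with $z_j=z^*$. In both cases $j\ge1$. In the second case we call the document a *claim*. A claim whose path stays in $\Lambda$ is a *witness*. By Lemma 2, a witness exists if and only if $M$ halts.

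**Lemma 3** *The following hold along every valid document.*

1. *All steps at $s$ and $r$ are free.*
2. *At $h$, returning to $s$ is live, and $\mathit{stop}$ is live exactly when the total weight is at most 0.*
3. *As long as no $\mathsf x$ has been generated, steps at $q$ are free.*
4. *At the visit to $q$ at position $z_i$, $i\ge1$, of a machine document, $\mathit{stay}$ is live, and $\mathit{exit}$ is live exactly when $z_i\in E\cup\{z^*\}$.*

*Proof* If no $\mathsf x$ has been generated, any partial round can be finished and followed by enough rounds of weight $-1$. This proves (2), (3), and (1) except for the visit to $r$ in a claim. There, both alternatives can be completed by $\mathsf x\mathsf X{\dashv}$.

In (4), all alternatives containing $\mathsf y$ are excluded, which gives the condition for $\mathit{exit}$. After a stay, repeating any vector of $V$ leads to $E$ by Lemma 2, so $\mathit{stay}$ is live. □

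### 3.3 Corpora Without a Witness

Let $\rho_d=1$ if $d$ is a claim, and $\rho_d=0$ otherwise.

**Lemma 4** *Every valid document $d$ satisfies*

$$f_d(s_q)=f_d(\mathit{exit}),\qquad f_d(r_0)+f_d(r_1)=f_d(s_r)+\rho_d.\tag{2}$$

*If $d$ is not a witness, then also*

$$f_d(\mathit{exit})-f_d(\mathit{stay})-f_d(r_1)+\rho_d\le0.\tag{3}$$

*Proof* By Lemma 3, every use of a transition appearing in (2) is free. The equalities then follow from the form of the documents.

For a walk document, the left side of (3) is the total weight, which is at most 0. A machine document has one exit, and its first stay is free. This gives (3) when $\rho_d=0$. A claim that is not a witness has $z_i\in E$ for some $1\le i<j$. Its stay at $z_i$ is free too, so $f_d(\mathit{stay})\ge2$. □

Fix $\theta$ and define a *random round* by making the choices at $s$, $q$ and $r$ independently according to $\theta$. Let $W$ be its weight, and let $Z_j$ be the total weight of $j$ independent random rounds.

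By Lemma 3, $G_\theta$ can be run as follows. It follows a sequence of independent random rounds. After round $j$, if $Z_j\le0$, it stops with probability $\theta(\mathit{stop})$. There is one exception: if the first round contains a stay, the generator may choose $\mathsf x$ after the first such step. It then generates a machine document instead.

**Proposition 1** *If $D$ contains no witness, then $\mathrm{term}(G(S_M,D,\alpha))=1$ for all $\alpha\ge0$.*

*Proof* Let $\rho$ be the number of claims in $D$, and put

$$Q=F(s_q)+\alpha,\quad R=F(s_r)+\alpha,\quad T=F(\mathit{stay})+\alpha,\quad U=F(r_1)+\alpha.$$

Since $D$ is nonempty, $Q+R>0$. If $Q>0$, then (2) gives $\theta(\mathit{exit})=Q/(Q+T)>0$, and a round through $q$ has mean weight $1-T/Q$. If $Q=0$, then $T=0$ and the generator never visits $q$. In either case rounds are almost surely finite, $W$ is integrable, and

$$(Q+R)\,\mathbb E[W]=Q-T-R\,\theta(r_1).$$

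By (1) and (2), $(R+\rho+\alpha)\,\theta(r_1)=U$, even when the denominator in (1) vanishes. Thus $R\,\theta(r_1)\ge U-\rho-\alpha$. Summing (3) over $D$, we obtain

$$(Q+R)\,\mathbb E[W]\le Q-T-U+\rho+\alpha=F(\mathit{exit})-F(\mathit{stay})-F(r_1)+\rho\le0.$$

Hence, almost surely, $Z_j\le0$ infinitely often.

Next, $\theta(\mathit{stop})>0$. Indeed, each walk document has a free use of $\mathit{stop}$, and if $D$ has no walk document then $\theta(\mathit{stop})=1/2$. So almost every run that does not generate $\mathsf x$ terminates.

Now consider runs that generate $\mathsf x$, which requires $Q>0$. All alternatives at $m$ are always live, so vectors are drawn from a fixed distribution. Let $v$ have probability $\beta>0$. By Lemmas 2 and 3, from any subsequent visit to $q$, the generator exits within three visits with probability at least $\beta^2\theta(\mathit{exit})$. It therefore exits almost surely. After that only finitely many valid completions remain, and it produces one of them. □

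### 3.4 Corpora With a Witness

**Proposition 2** *If $M$ halts, then for all $\alpha\ge0$ and $\varepsilon>0$ some corpus $D$ with two distinct documents has $\mathrm{term}(G(S_M,D,\alpha))<\varepsilon$.*

*Proof* Let $d$ be the witness that follows a shortest halting computation and takes $r_0$. Its free steps at $s$, $q$ and $r$ are one use each of $s_q$, $\mathit{stay}$, $\mathit{exit}$ and $r_0$.

Let $d_N$ be the walk document that repeats the following pair of rounds $N$ times: a round through $r_1$, then a round through $q$ with no stay. Its total weight alternates between $-1$ and $0$, so all its $2N$ steps at $h$ are free.

Fix an integer $L\ge1$ with $1/(L+2)<\varepsilon$. Let $D_k$ consist of $k$ copies of $d$ and one copy of $d_{kL}$. As $k\to\infty$, the learned parameters satisfy

$$\theta(s_q)\to\frac{L+1}{2L+1},\quad\theta(\mathit{stay})\to\frac1{L+2},\quad\theta(r_1)\to\frac L{L+1},\quad\theta(\mathit{stop})\to0.$$

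At the limiting parameters,

$$(2L+1)\,\mathbb E[W]=(L+1)\Bigl(1-\frac1{L+1}\Bigr)-\frac{L^2}{L+1}=\frac L{L+1}>0.$$

The number of stays is geometric, so $\mathbb E[\exp(-\lambda W)]$ is finite for $\lambda$ near 0 and has negative derivative at 0. Fix a small $\lambda>0$ for which it is less than 1. By continuity in $\theta$, there is $\gamma<1$ such that $\mathbb E[\exp(-\lambda W)]\le\gamma$ for the parameters learned from $D_k$, for all large $k$. Markov's inequality then gives $\Pr(Z_j\le0)\le\gamma^j$.

A terminating run either generates $\mathsf x$ or stops after some round. Therefore

$$\mathrm{term}(G(S_M,D_k,\alpha))\le\theta(\mathit{stay})+\theta(\mathit{stop})\sum_{j\ge1}\gamma^j.$$

The right side tends to $1/(L+2)<\varepsilon$. □

Propositions 1 and 2 prove Theorem 1.

**Corollary 1** *Among flat binary schemas with constraints $C_1$, or with constraints $C_2$, the safe ones are not recursively enumerable. Moreover, no computable function of the size of an unsafe schema bounds the size of the smallest corpus that shows it to be unsafe.*

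*Proof* The schema $S_M$ is safe exactly when $M$ does not halt. By Proposition 1, a corpus showing that $S_M$ is unsafe contains a halting computation, so a computable bound would decide halting. □

## 4 The Case of Two Compared Labels

We next show that the three compared labels of $C_2$ are necessary.

**Theorem 2** *Safety is decidable for flat binary schemas with at most two compared labels.*

We rely on three known results.

- The set of letter-count vectors of a context-free language is effectively *semilinear*, that is, a finite union of sets $b+\mathbb Nu_1+\dots+\mathbb Nu_k$ [18]. The semilinear sets are effectively the Presburger-definable sets [14].
- The probabilities with which a probabilistic pushdown automaton empties its stack form the least nonnegative solution of a computable polynomial system. The coefficients of this system are the rule probabilities [11, 12].
- The first-order theory of the reals is decidable [19].

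Let $z=\#\mathsf a-\#\mathsf b$ for the two compared labels, or $z=0$ if there are none. By Lemma 1, validity depends only on the automaton state, the sign of $z$, and the label counts truncated at a computable constant. Collect the automaton state and the truncated counts in a finite *control state* $p$.

For each $p$, the set of $z$ such that $(p,z)$ has a valid completion is effectively Presburger-definable. It is thus ultimately periodic in both directions. Add to the control state the residue of $z$ modulo a common period. There is then a computable $B$ such that, for $|z|>B$, the live transitions depend only on $p$ and the sign of $z$. In particular, a one-counter automaton can track which transitions are live.

The *support* of a vector is the set of its nonzero coordinates.

**Lemma 5** *For such a schema, if $\mathrm{term}(G_\theta)<1$, then $\mathrm{term}(G_{\theta'})<1$ for all $\theta'$ that have the same support as $\theta$ and are sufficiently close to it.*

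*Proof* The support determines which configurations $(p,z)$ are reachable from which. If some reachable configuration cannot reach termination, the claim follows.

Otherwise, almost every nonterminating run visits each configuration finitely often. Since $z$ changes by at most 1 in a step, it then tends to $+\infty$ or to $-\infty$. By symmetry, assume that $z\to+\infty$ with positive probability.

While $z>B$, the control state follows a finite Markov chain, whose transitions we weight by the change in $z$. Make states with no live transition absorbing. There is then a bottom strongly connected component $K$ of this chain, and a reachable configuration with control state in $K$, from which $z$ stays above $B$ and tends to infinity with positive probability. By Section 2.3, $K$ has positive drift. Also, configurations with control state in $K$ and arbitrarily large $z$ are reachable.

For $\theta'$ with the same support, these configurations remain reachable and $K$ remains a bottom component. Its drift is continuous in $\theta'$, hence positive near $\theta$. The accumulated weight is then almost surely bounded below, from each state of $K$. So from a large enough $z$, the run stays above $B$ forever with positive probability. □

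*Proof of Theorem 2* For each valid document, list the transitions taken at its free steps. These words form an effectively context-free language, and so do their nonempty concatenations. Hence the set $\mathcal F$ of count vectors $F$ of corpora is effectively semilinear. It is also closed under addition.

Split $\mathcal F$ according to support, and write each part as a finite union of sets $b+\mathbb Nu_1+\dots+\mathbb Nu_k$. In each such set, the support of every $u_i$ is contained in that of $b$. Write $\theta[F]$ for the parameters (1) with $\alpha=0$, now allowing real $F$. For each set, test whether

$$\exists\lambda_1,\dots,\lambda_k\in\mathbb R_{\ge0}:\quad\mathrm{term}\bigl(G_{\theta[b+\sum_i\lambda_iu_i]}\bigr)<1.\tag{4}$$

The generator is a probabilistic one-counter automaton, which can be made to empty its stack exactly on termination. Thus (4) is a first-order statement over the reals, and is decidable.

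If the schema is unsafe, some test succeeds with integer $\lambda_i$. Conversely, suppose that a test succeeds. The parameters in (4) depend continuously on $\lambda$ and have constant support. By Lemma 5, we may take the $\lambda_i$ rational, with common denominator $N$. The vector

$$(N-1)b+\Bigl(b+\sum_iN\lambda_iu_i\Bigr)$$

belongs to $\mathcal F$ and gives the same parameters. So the schema is unsafe. □

## 5 Translation to Safe Schemas

Let $S_0$ be the flat schema with root language $\mathsf a(\mathsf c(\mathsf a\mid\mathsf b))^*{\dashv}$ and constraints $\mathrm{uniq}(\mathsf b)$ and $\mathsf b\subseteq\mathsf a$. This is the schema used in the proof of [2, Theorem 5]. We show that its failure is a property of its language, which no choice of automaton and constraints can repair.

**Theorem 3** *No binary schema equivalent to $S_0$ is safe.*

*Proof* Let $S$ be binary and equivalent to $S_0$. Identify $u=u_1\cdots u_n\in\{\mathsf a,\mathsf b\}^*$ with the document $\mathsf a\,\mathsf cu_1\cdots\mathsf cu_n$. Give $\mathsf a$ weight $1$ and $\mathsf b$ weight $-1$, and let $\omega(u)$ be the total weight of $u$. The document is valid exactly when $\omega(u)\ge-1$.

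Liveness depends only on the set of valid documents. After the document prefix $u$, the letter $\mathsf c$ is always live, and $\dashv$ is live exactly when $\omega(u)\ge-1$. After $\mathsf c$, both $\mathsf a$ and $\mathsf b$ are live.

Consider the states of the root automaton reached after $\mathsf a\,\mathsf cu_1\cdots\mathsf cu_n\mathsf c$. They form a complete deterministic automaton $\mathcal A$ over $\{\mathsf a,\mathsf b\}$, in which $p\cdot x$ is the state reached from $p$ by $x\mathsf c$. Since $S$ is binary, these states have no transitions other than $\mathsf a$ and $\mathsf b$. Their free steps are exactly the choices of the letters $u_i$.

We first find a document that gives zero drift in a component of $\mathcal A$. We then add a second document that makes the drift negative.

*A document with zero drift.* There is a word $w$ with $\omega(w)\ge0$ whose run first enters a bottom component $K$ of $\mathcal A$ at its last state, say $k$. To find it, read $|\mathcal A|$ letters $\mathsf a$, continue along a shortest path to a bottom component, and cut at the first entry. The word $w$ may be empty.

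The weights of closed walks at $k$ are closed under addition. They include positive and negative numbers: read a long block of one letter, then return by a shortest path. They therefore form a subgroup of $\mathbb Z$, so every closed walk extends to one of weight zero. Choose a closed walk $g$ at $k$ that has weight zero, begins with $\mathsf b^{\omega(w)+2}$, and uses every transition of $K$.

Let $n(p,x)$ count the uses of $(p,x)$ in $g$, and let $n(p)=n(p,\mathsf a)+n(p,\mathsf b)$. The chain on $K$ with probabilities $n(p,x)/n(p)$ has stationary distribution $n(p)/|g|$ and drift zero. Its Poisson equation therefore has a solution. That is, there is $\varphi:K\to\mathbb R$ such that the quantities

$$\Delta(p,x)=\omega(x)+\varphi(p\cdot x)-\varphi(p)$$

satisfy

$$\sum_xn(p,x)\,\Delta(p,x)=0\quad\text{for every }p\in K.\tag{5}$$

For a word $u$, the sum of $\Delta$ along its run from $k$ is $\Delta(u)=\omega(u)+\varphi(k\cdot u)-\varphi(k)$.

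*A perturbing document.* We claim that some $u$ has $\omega(u)=-1$ and $\Delta(u)<0$. Run the chain from $k$ until its weight first equals $-1$. This happens almost surely, because the drift is zero and some closed walks have nonzero weight. Let $Y_j$ be the sum of $\Delta$ over the first $j$ steps, frozen once the run stops. By (5), $Y_j$ is a martingale of mean zero, and it is bounded below.

If the claim fails, the limit of $Y_j$ is almost surely nonnegative. The conditional Fatou lemma then gives $Y_j\ge0$, so $Y_j=0$ almost surely for every $j$. But the prefix $\mathsf a^j$ has positive probability, and $\Delta(\mathsf a^j)>0$ for large $j$. This contradiction proves the claim.

*The corpus.* Take $N$ copies of $wg$ and one copy of $wu$. Both documents are valid. Let $m(p,x)$ and $m(p)$ be the counts of the run of $u$ from $k$. Since $w$ takes no transition from $K$, the learned probabilities on $K$ are

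$$\frac{Nn(p,x)+m(p,x)}{Nn(p)+m(p)}.$$

Their stationary distribution $\pi_N$ tends to $n(p)/|g|$. Under a stationary distribution, the terms involving $\varphi$ cancel. By (5), the drift $\mu_N$ therefore satisfies

$$N\mu_N=\sum_p\frac{N\pi_N(p)}{Nn(p)+m(p)}\sum_xm(p,x)\,\Delta(p,x)\ \longrightarrow\ \frac{\Delta(u)}{|g|}<0.$$

Fix $N$ with $\mu_N<0$. The generator produces $w\,\mathsf b^{\omega(w)+2}$ with positive probability, since this is a prefix of a corpus document. The weight is then $-2$, and the generator cannot stop. Further letters $\mathsf b$ take it to an arbitrarily low weight with positive probability.

As $\mu_N<0$, the weight accumulated from any state of $K$ is almost surely bounded above. From a low enough weight, the generator therefore has positive probability of never returning to $-1$. Such a run does not terminate. □

The proof applies unchanged to binary typed schemas [2, Section 7], since it only uses the transitions of the root automaton.

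## 6 Recursive Schemas with a Given Corpus

So far we have quantified over corpora. With recursion, the breadth-first order makes even a single learned generator impossible to analyze. Unlike Theorem 1, the next result uses learned probabilities equal to 0 and 1, and a number of constraints that grows with the input.

**Theorem 4** *Given a binary, possibly recursive schema $S$ with keys and inclusions, and a corpus $D$, it is undecidable whether $\mathrm{term}(G(S,D))=1$.*

*Proof* Let $\tau(x)=x(x+1)/2$. Solvability in positive integers of systems of equations $u=1$, $u+v=w$ and $uv=w$ is undecidable [16]. Replace $uv=w$ by $\tau(u+v)=\tau(u)+\tau(v)+w$, naming the three values of $\tau$ by fresh variables. Then replace each linear equation $L=L'$ by $z=\tau(L)$ and $z=\tau(L')$, with $z$ fresh. The result is a system

$$z_i=\tau(L_i),\qquad i=1,\dots,n.\tag{6}$$

Each $L_i$ is a nonzero affine form with coefficients in $\mathbb N$, and $z_i$ is a variable that does not occur in $L_i$.

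*The schema.* We call the leaf labels $\mathsf k_i,\mathsf l_i,\mathsf r_i$ and $\mathsf f$ *resources*. Each resource $\mathsf u$ has a partner $\bar{\mathsf u}$ and constraints $\mathrm{uniq}(\mathsf u)$ and $\mathsf u\subseteq\bar{\mathsf u}$. Thus $\#\bar{\mathsf u}$ is a budget for $\mathsf u$.

The root automaton has one loop for each variable, executed at least once. The numbers of iterations define a valuation. The loop bodies and a fixed final word generate partners, so that the budgets of $\mathsf k_i,\mathsf l_i,\mathsf r_i,\mathsf f$ are $L_i,z_i,1,n$, respectively. The last child of the root is $A_1$.

The remaining inner labels have the following contents. Each bar is a binary choice with selectors, and $\epsilon$ is the empty word.

$$\begin{aligned}
A_i&:\ \mathsf k_iB_iA_i\ \mid\ \bigl(\mathsf l_i\,\mathsf f\,A_{i+1}\mid(\mathsf r_iA_{i+1}\mid\mathsf f\,A_{i+1})\bigr)&&(i\le n)\\
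B_i&:\ \mathsf l_iB_i\ \mid\ (\mathsf r_i\mid\epsilon)&&(i\le n)\\
A_{n+1}&:\ \mathsf f^nH\mid\epsilon\\
H&:\ HHH\mid\epsilon
\end{aligned}$$

All budgets are fixed before $A_1$ is expanded. Each index $i\le n$ uses at most one $\mathsf f$, and rightmost alternatives use no other resource. So right alternatives are always live, and the choices in the root loops are free. At $A_i$ and $B_i$, for $i\le n$, a left alternative is live exactly when a unit of its first resource remains. At $A_{n+1}$, the left alternative is live exactly when no $\mathsf f$ has been used.

*Greedy runs.* Call a run *greedy* if, at $A_i$ and $B_i$ for $i\le n$, it takes left alternatives whenever they are live. We claim that in a greedy run, index $i$ uses no $\mathsf f$ if and only if $z_i=\tau(L_i)$.

Measure depth from the first $A_i$-node. There is one $A_i$-node at each depth $0,\dots,L_i$, and all but the last use $\mathsf k_i$. As long as no $B_i$-node has been refused an $\mathsf l_i$, depth $j\le L_i$ contains $j$ nodes labeled $B_i$, all to the left of the $A_i$-node. These nodes thus request $1+\dots+L_i=\tau(L_i)$ units of $\mathsf l_i$ before the last $A_i$-node is expanded. There are three cases.

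- If $z_i>\tau(L_i)$, a unit remains, and the last $A_i$-node generates $\mathsf l_i\mathsf f$.
- If $z_i<\tau(L_i)$, some $B_i$-node has already been refused and has taken $\mathsf r_i$. The last $A_i$-node must generate $\mathsf f$.
- If $z_i=\tau(L_i)$, then $\mathsf l_i$ is exhausted but $\mathsf r_i$ remains. The last $A_i$-node takes it and generates no $\mathsf f$.

This proves the claim. Note also that, because of the budgets, a run that finishes the children of the root is finite unless it generates $H$.

*The corpus.* For each $i$, choose a valuation with all variables at least 2 and $z_i>\tau(L_i)$. Let $d_i$ be its greedy document, which uses $\mathsf f$ and is therefore finite. Let $D=\{d_1,\dots,d_n\}$. The learned parameters are as follows.

- In each root loop, both transitions have positive probability.
- At $A_i$ and $B_i$, for $i\le n$, no document takes a right alternative freely. The document $d_i$ takes the left alternative freely at the first two choices of $A_i$ and at both choices of $B_i$. These four left alternatives have probability 1.
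- At the third choice of $A_i$, the left alternative has probability 1 or $1/2$.
- At $A_{n+1}$ and $H$ there are no free steps, so the probabilities are $1/2$.

Hence $G(S,D)$ almost surely chooses a valuation, and each valuation has positive probability. It then runs greedily, except that it may use $\mathsf f$ instead of $\mathsf r_i$ in the third case above.

If (6) has no solution, some $\mathsf f$ is always used. Then $H$ is never generated, and the generator terminates almost surely. If (6) has a solution, $H$ is generated with positive probability. Its descendants form a branching process with mean offspring $3/2$, which is infinite with positive probability. □

## 7 Related Work

The model, the learning algorithm and the two questions addressed here are due to Abiteboul et al. [2]. We know of no published answer to either question. Their termination theorem rests on the result of Chi and Geman [6] that maximum-likelihood probabilistic context-free grammars terminate almost surely. Du et al. [9] study this property, under the name *tightness*, for general language models, including maximum-likelihood $n$-gram models. Removing dead ends and renormalizing is now also used for language models as *locally constrained decoding*; see [7] for its effect on the generated distribution.

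Almost-sure reachability is known to be undecidable for probabilistic counter automata with zero tests [5], and for probabilistic basic parallel processes with semilinear targets [3]. See also [1] for probabilistic vector addition systems. These results concern one given Markov chain with arbitrary guards or targets. A continuation-test generator, by contrast, disables a move only when no completion exists, and its probabilities must be realized by a corpus. In Theorem 1 the generator is free to make incorrect machine steps, and correctness is detected only through the corpus counts.

Several of our tools are borrowed. The translation of XML constraints into cardinalities comes from [8, 13]. Storing control states in counters goes back to Hopcroft and Pansiot [15], and Lemma 2 does so with the classical Sidon set $\{(i,i^2)\}$. The drift analysis in Lemma 5 and the martingale in Theorem 3 are in the style of Brázdil, Kiefer and Kučera [4]. Undecidability proofs for counter systems from Hilbert's tenth problem go back to the work of Rabin and Hack on Petri nets.

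## 8 Conclusions

The termination guarantee for unconstrained schemas cannot be extended to an effective characterization of the safe constrained schemas. For flat binary schemas, decidability ends between two and three compared labels. Translation into an equivalent safe binary schema already fails for one key and one inclusion.

Some cases remain open. We do not know whether safety is decidable for flat schemas whose only cardinality comparisons are two independent inequalities, or for non-flat schemas with two compared labels. We also do not know whether Theorem 4 holds for smoothed generators.
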